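# Variational Analysis of the Spectral Abscissa at the Local Minimizers of Generic Damping Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The spectral abscissa $\alpha$, the largest real part of an eigenvalue, governs the decay of a damped system $Mu''+Du'+Ku=0$. For unstructured matrices, nondegenerate minimizers of $\alpha$ have one Jordan block for each active eigenvalue. Eigenvalues that are both derogatory and defective, such as the one analyzed by Grundel and Overton, are therefore regarded as nongeneric. We show that symmetry of the coefficients changes this, and we determine which Jordan structures occur. Fix at most $n-2$ dampers at linearly independent positions in a system with $n$ degrees of freedom. For almost all symmetric mass, internal damping and stiffness matrices, with positive definite mass, every local minimizer of $\alpha$ over the viscosities has the following structure: the nonreal active eigenvalues are nonderogatory, and a real active eigenvalue has Jordan blocks of sizes $m,1,\dots,1$. Conversely, each such list with $m\ge2$ occurs at a sharp local minimizer for an open set of systems, with suitable $n$ and suitable dampers. We prove a corresponding classification for generic affine families of real symmetric matrix polynomials with a fixed invertible leading coefficient. At all the structures that occur we compute the subderivative and the regular subgradients of $\alpha$. This yields necessary and sufficient conditions for local optimality in these generic problems.

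**Keywords** Variational analysis · Spectral abscissa · Optimal damping · Derogatory eigenvalue · Sign characteristic

## 1 Introduction

Write $\mathbb S^n$ for the space of real symmetric $n\times n$ matrices. Fix a degree $\ell\ge1$ and an invertible $M\in\mathbb S^n$. Let $\mathcal V$ be the space of polynomials in $z$ of degree less than $\ell$ with coefficients in $\mathbb S^n$, and put $\mathcal P=z^\ell M+\mathcal V$. The *spectral abscissa* of $L\in\mathcal P$ is

$$\alpha(L)=\max\{\operatorname{Re}z:\det L(z)=0\}.$$

We study the local minimizers of $p\mapsto\alpha(L_p)$ for affine families

$$L_p=L_0+p_1Z_1+\dots+p_dZ_d,\qquad L_0\in\mathcal P,\quad Z_j\in\mathcal V,\quad p\in\mathbb R^d. \tag{1}$$

The principal example is the damping problem

$$L_p(z)=z^2M+z\Big(D_0+\sum_{j=1}^dp_jb_jb_j^T\Big)+K . \tag{2}$$

Here $M\succ0$, $D_0$ and $K$ are the mass, internal damping and stiffness matrices. The $j$th damper has position $b_j\in\mathbb R^n$ and viscosity $p_j$.

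The Jordan blocks of $L$ are those of its companion matrix. We call an eigenvalue *active* when its real part is $\alpha(L)$, *derogatory* when it has more than one Jordan block, and *defective* when it has a block of size greater than one.

Minimization tends to make eigenvalues coalesce, and two patterns are familiar. For unstructured matrices, Burke, Lewis and Overton [5] showed, under nondegeneracy conditions, that each active eigenvalue at a critical point has a single Jordan block. For symmetric matrices all blocks have size one, and optimality is expressed by a semidefinite multiplier [1, 13]. Grundel and Overton [11] observed that structured problems can have optimizers with eigenvalues that are both derogatory and defective. They noted that optimality conditions are then needed, and they found all subgradients in the first such case, a complex matrix with blocks of sizes 2 and 1.

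This raises two questions for any structured class. Which Jordan structures occur at minimizers in a way that perturbing the data cannot remove? How is optimality verified there? We answer both for generic problems (1), and for generic problems (2) with $d\le n-2$. The resulting list contains the two familiar patterns and infinitely many derogatory, defective ones. The smallest of these is the example of [11], and three dampers suffice to produce it.

Section 2 collects the background. We state our results in Section 3, together with an explicit example. Section 4 constructs local coordinates, which are used to compute the subgradients in Section 5 and to prove the optimality conditions in Section 6. The two halves of the classification are proved in Sections 7 and 8. Section 9 discusses the scope of the results.

## 2 Review of Known Results

We follow [12, Chapter 8], but treat subgradients as linear functionals. The *subderivative* of $\alpha$ at $L$ is

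$$\mathrm d\alpha(L)(Z)=\liminf_{t\downarrow0,\ Z'\to Z}\frac{\alpha(L+tZ')-\alpha(L)}{t},\qquad Z,Z'\in\mathcal V.$$

Its epigraph is the tangent cone to the epigraph of $\alpha$. A linear functional $Y$ on $\mathcal V$ is a *regular subgradient*, written $Y\in\hat\partial\alpha(L)$, if $Y(Z)\le\mathrm d\alpha(L)(Z)$ for all $Z$. A local minimizer $\tilde p$ is *sharp* if $\alpha(L_p)\ge\alpha(L_{\tilde p})+\delta|p-\tilde p|$ near $\tilde p$ for some $\delta>0$.

The role of the Jordan form is played by the following classical normal form; see [10]. Put $\mathbb F_\mu=\mathbb R$ if $\mu$ is real and $\mathbb F_\mu=\mathbb C$ otherwise.

**Theorem 1** *Let $\mu$ be an eigenvalue of $L\in\mathcal P$, with Jordan blocks of sizes $m_1\ge\dots\ge m_q$, and put $m_{q+1}=\dots=m_n=0$. There is an invertible matrix function $U(w)$, analytic near $0$ with Taylor coefficients over $\mathbb F_\mu$, such that*

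$$U(w)^TL(\mu+w)U(w)=\operatorname{diag}(\epsilon_1w^{m_1},\dots,\epsilon_nw^{m_n}). \tag{3}$$

*Here $\epsilon_i=\pm1$, and all $\epsilon_i=1$ if $\mu$ is not real.*

One obtains (3) by symmetric Gaussian elimination, pivoting on an entry with the least order of vanishing, and then removing nonvanishing factors by square roots. For real $\mu$, the signs $\epsilon_1,\dots,\epsilon_q$ attached to the blocks form the *sign characteristic*. If $M\succ0$, then $L(x)\succ0$ for real $x>\alpha(L)$. In that case every sign at a real active eigenvalue is $+1$.

For unstructured complex matrices, the regular subgradients were found by Burke and Overton [7], and Burke and Eaton [4] extended the result to other spectral max functions. We quote the main result of [11] for later comparison.

**Theorem 2** [11, Theorem 5] *Let $J$ be the nilpotent Jordan matrix with blocks of sizes 2 and 1. The limits of regular subgradients of the spectral abscissa on $\mathbb C^{3\times3}$, at matrices tending to $J$, are represented by the matrices*

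$$\begin{pmatrix}y_1&0&0\\y_2&y_1&f_1\\f_2&0&1-2y_1\end{pmatrix},\qquad y_1\in[0,\tfrac12],\qquad \operatorname{Re}\Big(y_2-\frac{f_1f_2}{1-3y_1}\Big)\ge0\ \text{ if }y_1\ne\tfrac13 .$$

Only those with $y_1=\frac13$, $f_1=f_2=0$ and $\operatorname{Re}y_2\ge0$ are regular.

We also use standard facts about semialgebraic sets [3]. Sets defined from semialgebraic data by first-order formulas are semialgebraic. A semialgebraic map does not increase dimension. If its fibers have dimension at most $j$, it lowers dimension by at most $j$. A semialgebraic map into $\mathbb R^N$ from a set of dimension at most $N$ has finite fibers over almost every point.

Drusvyatskiy, Ioffe and Lewis [8] used these facts to show that generic semialgebraic problems have active manifolds and satisfy strict complementarity. Our dimension count follows their idea. The work here lies in identifying the manifolds and the multipliers.

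## 3 Main Results

Let $\mathcal A$ be the set of active eigenvalues of $L$ in the closed upper half-plane. At most one of them is real. Let $k$ be the number of nonreal ones. The *type* of $L$ records the block sizes of the real active eigenvalue, if there is one, and those of the nonreal members of $\mathcal A$ in order of imaginary part.

**Definition** We call $L$ *admissible* if

1. every nonreal active eigenvalue is nonderogatory, and
2. a real active eigenvalue has at most one block of size greater than one, and all its blocks of odd size have the same sign.

The sign condition is automatic when $M\succ0$. An admissible type consists of real blocks of sizes $m,1,\dots,1$, with $s$ ones following $m$, and of nonreal multiplicities $n_1,\dots,n_k$. Put $m=s=0$ if no active eigenvalue is real, and define

$$c=m+\frac{s(s+3)}2+\sum_{j=1}^k(2n_j-1)-1 . \tag{4}$$

**Theorem 3** (a) *Let $b_1,\dots,b_d\in\mathbb R^n$ be linearly independent, with $1\le d\le n-2$. For almost all $(M,D_0,K)\in(\mathbb S^n)^3$ with $M\succ0$, problem (2) has finitely many local minimizers. At each of them $L_p$ is admissible, $c\le d$, and either $m\ge2$ or $k\ge1$.*

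(b) *Take any admissible type with $m\ge2$ or $k\ge1$, let $d=c$, and let $n$ be sufficiently large. There are linearly independent $b_1,\dots,b_d$ and a nonempty open set of positive definite triples $(M,D_0,K)$ for which (2) has a sharp local minimizer of this type, with all viscosities positive.*

**Theorem 4** *Fix $n$, $\ell$, $d$ and an invertible $M\in\mathbb S^n$.*

(a) *For almost all $(L_0,Z_1,\dots,Z_d)$, problem (1) has finitely many local minimizers. At each of them $L_p$ is admissible and $c\le d$.*

(b) *Let $L_0\in\mathcal P$ be admissible with $c=d$. There are $Z_1,\dots,Z_d$ such that $0$ is a sharp local minimizer, and every family with nearby coefficients has a nearby sharp local minimizer with the same type and signs.*

To describe the subgradients we need some notation. For $\mu\in\mathcal A$, let $u_1,\dots,u_q$ be the first $q$ columns of $U$ in (3), and put

$$\Delta_\mu(w)=\operatorname{diag}(\epsilon_1w^{m_1},\dots,\epsilon_qw^{m_q}).$$

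Let $\mathcal E_\mu$ be the space of symmetric $q\times q$ matrix polynomials $E(w)$ over $\mathbb F_\mu$ with $\deg E_{ij}<\min(m_i,m_j)$. For any real symmetric matrix polynomial $Z$, define $\Pi_\mu Z\in\mathcal E_\mu$ by

$$(\Pi_\mu Z)_{ij}=u_i(w)^TZ(\mu+w)u_j(w)\mod w^{\min(m_i,m_j)} .$$

We regard $\mathcal E=\prod_{\mu\in\mathcal A}\mathcal E_\mu$ as a real vector space and write $\Pi=(\Pi_\mu)$. The derivatives with respect to $w$ give an element $\Delta'=(\Delta_\mu')\in\mathcal E$. Let $\mathcal N\subset\mathcal E$ be the real span of the $k$ elements $\mathrm i\Delta'_\mu$ with $\mu$ nonreal.

Now let $L$ be admissible. At a nonreal $\mu$ of multiplicity $r$, write elements $E\in\mathcal E_\mu$ and linear functionals $\eta_\mu$ as

$$\Delta_\mu+E=w^r+a_1w^{r-1}+\dots+a_r,\qquad \eta_\mu(E)=\operatorname{Re}\sum_j y_ja_j .$$

At a real $\mu$ we may assume that the odd blocks have sign $+1$, since multiplying all polynomials by $-1$ does not affect $\alpha$. Write

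$$\Delta_\mu+E=\begin{pmatrix}\epsilon(w^m+a_1w^{m-1}+\dots+a_m)&h^T\\h&wI+G\end{pmatrix},\qquad \eta_\mu(E)=\sum_j y_ja_j+2f^Th+\operatorname{tr}WG, \tag{5}$$

where $h,f\in\mathbb R^s$, $G,W\in\mathbb S^s$, and $\epsilon=1$ if $m$ is odd.

We define a cone $C_\mu\subset\mathcal E_\mu$ and list *dual conditions* on $\eta_\mu$. In every case $C_\mu$ requires $a_j=0$ for $j\ge3$. Conditions on absent coordinates are omitted.

1. **Nonreal $\mu$.** The cone is given by $\operatorname{Re}a_1\ge0$ and $a_2\in[0,\infty)$. The dual conditions are that $y_1$ is real, $y_1\ge0$ and $\operatorname{Re}y_2\ge0$.
2. **Real $\mu$, $m=1$.** The cone is $E\succeq0$. The dual condition is $\begin{pmatrix}y_1&f^T\\f&W\end{pmatrix}\succeq0$.
3. **Real $\mu$, $m\ge3$ odd.** The cone is $a_1\ge0$, $a_2\ge0$, $G\succeq0$, $h=0$. The dual conditions are $y_1\ge0$, $y_2\ge0$, $W\succeq0$.
4. **Real $\mu$, $m$ even.** Put $\theta=1$ if $m=2$ and $\theta=0$ otherwise. The cone requires $a_2\ge0$ and the existence of $v\in\mathbb R^s$ with
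$$h=\theta\sqrt{a_2}\,v,\qquad G-\epsilon vv^T\succeq0,\qquad a_1+\epsilon|v|^2\ge0. \tag{6}$$
The dual conditions are
$$y_1\ge0,\qquad W\succeq0,\qquad \begin{pmatrix}y_2&\theta f^T\\ \theta f&\epsilon(W-y_1I)\end{pmatrix}\succeq0. \tag{7}$$

**Theorem 5** *If $L$ is admissible, then*

$$\mathrm d\alpha(L)(Z)=\inf\{t:\ \Pi_\mu Z+t\Delta_\mu'\in C_\mu\text{ for all }\mu\in\mathcal A\}.$$

*The regular subgradients at $L$ are the functionals $-\eta\circ\Pi$ for which $\eta=\sum_\mu\eta_\mu$ satisfies the dual conditions and $\eta(\Delta')=1$.*

Call such a subgradient *strict* if all the inequalities in the dual conditions hold strictly.

For $m=2$, $s=1$, $k=0$, the normalization gives $W=1-2y_1$. The last matrix in (7) is then positive definite exactly when

$$\epsilon(1-3y_1)>0\qquad\text{and}\qquad y_2-\frac{\epsilon f^2}{1-3y_1}>0 .$$

Thus the expression in Theorem 2, with $f_1f_2=\epsilon f^2$, is a Schur complement. In the symmetric setting it describes regular subgradients.

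The subderivative is not convex when $m=2$ and $s\ge1$. For a unit vector $v$, both points $(a_1,a_2,h,G)=(-\epsilon,1,\pm v,\epsilon vv^T)$ lie in $C_\mu$, but their midpoint does not. Hence $\alpha$ need not be subdifferentially regular at the minimizers of generic problems. Exact optimality conditions hold nevertheless.

Call the family (1) *nondegenerate* at $\tilde p$ if, for $L=L_{\tilde p}$, the elements $\Pi Z_1,\dots,\Pi Z_d,\Delta'$ together with $\mathcal N$ span $\mathcal E$. A *multiplier* at $\tilde p$ is a $Y\in\hat\partial\alpha(L_{\tilde p})$ with $Y(Z_j)=0$ for all $j$. Let $\mathcal Q$ be the set of $p$ for which $L_p$ has the type of $L_{\tilde p}$.

**Theorem 6** *Suppose (1) is nondegenerate at $\tilde p$. Then, near $\tilde p$, the set $\mathcal Q$ is an analytic manifold on which $\alpha(L_p)$ is analytic.*

(a) *If $\tilde p$ is a local minimizer, it has a unique multiplier.*

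(b) *Suppose $L_{\tilde p}$ is admissible and $\tilde p$ has a strict multiplier. Then $\tilde p$ is a local minimizer if and only if it is a local minimizer on $\mathcal Q$.*

(c) *Suppose in (b) that $d=c$. Then $\tilde p$ is a sharp local minimizer, and every family with nearby coefficients has a nearby sharp local minimizer with the same type and signs.*

**Theorem 7** *For almost all data in Theorem 3(a) or Theorem 4(a), the family is nondegenerate at every point, and $\tilde p$ is a local minimizer if and only if $L_{\tilde p}$ is admissible, $\tilde p$ has a strict multiplier, and $\tilde p$ is a local minimizer on the manifold $\mathcal Q$.*

**Example** Take $M=I$ and

$$D_0=\begin{pmatrix}0&0&0\\0&3&0\\0&0&2\end{pmatrix},\quad K=\begin{pmatrix}1&1&0\\1&5&0\\0&0&2\end{pmatrix},\quad b_1=\begin{pmatrix}1\\0\\0\end{pmatrix},\quad b_2=\begin{pmatrix}1\\1\\1\end{pmatrix},\quad b_3=\begin{pmatrix}1\\1\\-1\end{pmatrix}.$$

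Let $\tilde p=(1,\frac12,\frac12)$. With $w=z+1$ and $\kappa=w^2+2w+2$,

$$L_{\tilde p}=\begin{pmatrix}w^2&w&0\\w&\kappa&0\\0&0&w(w+1)\end{pmatrix},\qquad \det L_{\tilde p}=(z+1)^3(z+2)^3 .$$

The active eigenvalue $-1$ has blocks of sizes 2 and 1, so $c=3$. In (3) we may take

$$u_1=\frac{\sqrt\kappa}{w+1}\,(1,-w/\kappa,0)^T,\qquad u_2=(0,0,(w+1)^{-1/2})^T,\qquad u_3=(0,\kappa^{-1/2},0)^T.$$

For $b=(\beta_1,\beta_2,\beta_3)^T$, the coordinates $(a_1,a_2,h,G)$ of $\Pi(zbb^T)$ are

$$(4\beta_1^2+2\beta_1\beta_2,\ -2\beta_1^2,\ -\sqrt2\beta_1\beta_3,\ -\beta_3^2).$$

The dampers give $(4,-2,0,0)$ and $(6,-2,\mp\sqrt2,-1)$. Together with $\Delta'=(2,0,0,1)$ these span $\mathbb R^4$. The choice $(y_1,y_2,f,W)=(\frac14,\frac12,0,\frac12)$ is a strict multiplier.

By Theorem 6(c), $\tilde p$ is a sharp local minimizer, and the blocks of sizes 2 and 1 persist under every small perturbation of the data in (2). Perturbations of $M$ are covered by congruence with $M^{-1/2}$.

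## 4 Local Coordinates

In this section $L\in\mathcal P$ is arbitrary. The first lemma is a symmetric version of Arnold's versal deformation [2].

**Lemma 1** *There is an analytic map $\Phi=(\Phi_\mu)$ from a neighborhood of $0$ in $\mathcal V$ to $\mathcal E$, with $\Phi(0)=0$ and derivative $\Pi$ at $0$, such that $(L+Z)(\mu+w)$ and $\Delta_\mu+\Phi_\mu(Z)$ have the same eigenvalues near $w=0$, with the same block sizes and signs. Moreover, $\Pi$ maps $\mathcal V$ onto $\mathcal E$.*

*Proof* Fix $\mu$. Let $\mathcal O$ be the Banach algebra of bounded analytic functions on a small disc about $0$ with Taylor coefficients in $\mathbb F_\mu$. Let $\Lambda$ be the right side of (3), and pad elements of $\mathcal E_\mu$ with zeros to order $n$. Consider the map

$$(V,E)\mapsto(I+V)^T(\Lambda+E)(I+V)-\Lambda ,$$

where $V$ is lower triangular over $\mathcal O$ and $E\in\mathcal E_\mu$. Its derivative at $(0,0)$ has entries $\epsilon_iw^{m_i}V_{ij}+E_{ij}$ for $i>j$, and $2\epsilon_iw^{m_i}V_{ii}+E_{ii}$ on the diagonal. Division by $w^{m_i}$ with remainder shows that this derivative is an isomorphism onto the symmetric matrices over $\mathcal O$.

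The inverse function theorem now gives, for each small symmetric $F$ over $\mathcal O$, an element $\Psi_\mu(F)\in\mathcal E_\mu$ such that

$$\Lambda+F\ \text{ is congruent over }\mathcal O\text{ to }\ \Lambda+\Psi_\mu(F). \tag{8}$$

The map $\Psi_\mu$ is analytic, and its derivative at $0$ reduces each $F_{ij}$ modulo $w^{\min(m_i,m_j)}$. Put $\Phi_\mu(Z)=\Psi_\mu(U^TZ(\mu+w)U)$.

It remains to prove surjectivity. By Hermite interpolation at the points $\mu$ and $\bar\mu$, every element of $\mathcal E$ equals $\Pi Z$ for a real symmetric polynomial $Z$ of some degree. By (3), $L(\mu+w)u_i(w)=O(w^{m_i})$. Hence

$$\Pi(LQ+Q^TL)=0 \tag{9}$$

for every real matrix polynomial $Q$. If $Z$ has leading term $z^jA$ with $j\ge\ell$, subtract $LQ+Q^TL$ with $Q=\frac12z^{j-\ell}M^{-1}A$. This lowers the degree without changing $\Pi Z$. Repeating the step gives $Z\in\mathcal V$. $\square$

For $E\in\mathcal E_\mu$, the polynomial $\det(\Delta_\mu+E)$ has degree $\sum m_i$ and leading coefficient $\pm1$. So all its zeros are near $0$ when $E$ is small. Let $S_\mu$ be the set of $E$ for which these zeros lie in $\operatorname{Re}w\le0$, and put $S=\prod S_\mu$.

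For $\zeta\in\mathbb F_\mu$ define the shift

$$(\sigma_\zeta E)(w)=(\Delta_\mu+E)(w+\zeta)-\Delta_\mu(w).$$

It maps $\mathcal E_\mu$ to itself and subtracts $\zeta$ from each zero. To first order in $(E,\zeta)$ it equals $E+\zeta\Delta'_\mu$. Inactive eigenvalues stay inactive under small perturbations, so for small $Z$ and real $t$,

$$\alpha(L+Z)\le\alpha(L)+t\iff(\sigma_t\Phi_\mu(Z))_{\mu\in\mathcal A}\in S. \tag{10}$$

**Lemma 2** *The polynomials with the type of $L$ form an analytic manifold $\mathcal M$ of codimension $\dim\mathcal E-k-1$. On it $\alpha$ is analytic and the signs are locally constant. Its tangent space at $L$ is $\Pi^{-1}(\mathbb R\Delta'+\mathcal N)$, and the derivative of $\alpha|_{\mathcal M}$ equals $-t$ on $\Pi^{-1}(t\Delta'+\mathcal N)$. For admissible $L$ the codimension is $c$.*

*Proof* We claim that, for small $Z$, we have $L+Z\in\mathcal M$ exactly when $\Phi_\mu(Z)=\sigma_{\zeta_\mu}0$ for numbers $\zeta_\mu\in\mathbb F_\mu$ with a common real part. This condition is clearly sufficient.

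Suppose $L+Z\in\mathcal M$. Counting active eigenvalues with and without multiplicity shows that each $\Delta_\mu+\Phi_\mu(Z)$ has a single eigenvalue, that these have a common real part, and that the block sizes are unchanged. Shift this eigenvalue to $0$.

All entries of the resulting matrix $\Delta_\mu+E$ vanish to order at least $m_q$. The degree bounds force the last row and column of $E$ to be zero. The remaining block has block sizes $m_1,\dots,m_{q-1}$, so induction gives $E=0$. This proves the claim.

The assertions follow because $\Phi$ is a submersion. Counting the coordinates in the admissible case gives (4). $\square$

In particular, nondegeneracy means that the family is transversal to $\mathcal M$. This proves the first assertion of Theorem 6.

Let $T_\mu$ and $T$ be the tangent cones at $0$ to $S_\mu$ and $S$.

**Lemma 3** *We have $\mathrm d\alpha(L)(Z)\le t$ if and only if $\Pi Z+t\Delta'\in T$. The regular subgradients at $L$ are the functionals $-\eta\circ\Pi$ with $\eta(\Delta')=1$ and $\eta_\mu\ge0$ on $T_\mu$ for every $\mu$.*

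*Proof* By (10), the epigraph of $\alpha$ is locally the preimage of $S$ under a submersion with derivative $(Z,t)\mapsto\Pi Z+t\Delta'$. This gives the first statement.

The functional $t-Y(Z)$ is nonnegative on the preimage of $T$ exactly when it equals $\eta(\Pi Z+t\Delta')$ for some $\eta$ that is nonnegative on $T$. Finally, $T$ contains each $T_\mu$ and is contained in their product. $\square$

## 5 Proof of the Formulas for $\mathrm d\alpha(L)$ and $\hat\partial\alpha(L)$

Let $L$ be admissible. We show that $T_\mu\subset C_\mu$, and that a dense subset of $C_\mu$ consists of initial velocities of curves in $S_\mu$. Since tangent cones are closed, this gives $T_\mu=C_\mu$ and $T=\prod C_\mu$.

To prove the inclusion we take sequences $E\in S_\mu$ and $t\downarrow0$ with $E/t\to\hat E$. We suppress the sequence index and put hats on the coordinates of $\hat E$.

**Case 1: a single block.** This case is known [6]; we include the short argument. Let the block have size $r$, and let the zeros be $w_1,\dots,w_r$. Their real parts are nonpositive and sum to $-\operatorname{Re}a_1$. So these real parts are $O(t)$, and $\operatorname{Re}\hat a_1\ge0$.

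Since $\sum w_i^2=a_1^2-2a_2=O(t)$, the imaginary parts are $O(t^{1/2})$. Therefore $a_j=O(t^{3/2})$ for $j\ge3$, and $2a_2=\sum(\operatorname{Im}w_i)^2+O(t^{3/2})$. Hence $\hat E\in C_\mu$.

Conversely, any $\hat E\in C_\mu$ is the velocity of the curve

$$(w+t\hat a_1/r)^r+t\hat a_2(w+t\hat a_1/r)^{r-2},$$

whose zeros have nonpositive real parts. The second term is omitted if $r=1$.

**Case 2: real $\mu$ and $m=1$.** Here $\Delta_\mu+E=wI+E$, so $S_\mu$ is the positive semidefinite cone.

**Case 3: real $\mu$, $m\ge2$ and $s\ge1$.** Put $\pi(w)=w^m+a_1w^{m-1}+\dots+a_m$. The determinant of the matrix in (5) is $\epsilon\chi$, where

$$\chi(w)=\pi(w)\det(wI+G)-\epsilon h^T\operatorname{adj}(wI+G)h=w^{m+s}+c_1w^{m+s-1}+\cdots .$$

Expanding gives

$$c_1=a_1+\operatorname{tr}G,\qquad c_j=a_j+O(t^2)\ \ (2\le j\le m),\qquad c_{m+1}=a_m\operatorname{tr}G-\epsilon|h|^2+O(t^3). \tag{11}$$

*Step 1: the coordinates that vanish.* The polynomial $\chi$ is a product of factors $w+r_i$ and $w^2+r_iw+\rho_i$ with $r_i,\rho_i\ge0$. We have $\sum r_i=c_1=O(t)$ and $\sum\rho_i\le c_2=O(t)$. Multiplying out gives

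$$0\le c_j=O(t^{\lceil j/2\rceil}),\qquad c_3\le c_1c_2 .$$

Thus $\hat a_2\ge0$ and $a_j=O(t^2)$ for $j\ge3$. The last formula of (11) now controls $h$.

- If $m\ge4$, then $c_{m+1}=O(t^3)$, so $|h|^2=O(t^3)$.
- If $m=3$, then $\epsilon=1$ and $0\le c_4=-|h|^2+O(t^3)$.
- If $m=2$ and $\hat a_2=0$, then $c_3$ and $a_2\operatorname{tr}G$ are $o(t^2)$, and hence so is $|h|^2$.

So $\hat h=0$ unless $m=2$ and $\hat a_2>0$.

*Step 2: $m=2$ and $\hat a_2>0$.* The following expansion uses only $E/t\to\hat E$. Put $v=\hat h/\sqrt{\hat a_2}$. Then, coefficientwise in $\zeta$,

$$t^{-s-1}\chi(t\zeta)\to\hat a_2\det(\zeta I+\hat G-\epsilon vv^T).$$

Hence $s$ zeros of $\chi$ have the form $-t\gamma_i+o(t)$, where the $\gamma_i$ are the eigenvalues of $\hat G-\epsilon vv^T$.

By (11), the other two zeros have product $t\hat a_2+o(t)$ and sum $-t(\hat a_1+\epsilon|v|^2)+o(t)$. They are asymptotic to $\pm\mathrm i\sqrt{t\hat a_2}$, so they form a conjugate pair, and each has real part equal to half this sum.

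Consequently $E\in S_\mu$ implies (6) for $\hat E$. Conversely, if the inequalities in (6) are strict, then $t\hat E\in S_\mu$ for all small $t>0$.

*Step 3: the remaining necessary conditions.* We use interlacing. Let $g_1\ge\dots\ge g_s$ be the eigenvalues of $G$, and let $h_i$ be the coordinates of $h$ in a corresponding orthonormal eigenbasis. Then

$$\frac{\chi(w)}{\det(wI+G)}=\pi(w)-\epsilon\sum_i\frac{h_i^2}{w+g_i}.$$

If the $g_i$ are distinct and the $h_i$ are nonzero, sign changes give the following real zeros of $\chi$:

- $x_i\in[-g_i,-g_{i+1}]$ for $1\le i<s$;
- $x_s\ge-g_s$, if $\epsilon=1$;
- $x_0\le-g_1$, if $\epsilon=(-1)^{m+1}$.

By continuity such a list exists for every $E$, with zeros counted according to multiplicity.

For $E\in S_\mu$ each $x_i\le0$, so $g_i\ge0$ for $i<s$. Also $c_1\ge-\sum_{i\in I}x_i$ for every subset $I$ of the available indices.

If $\epsilon=1$, then $x_s\le0$ and the choice $I=\{1,\dots,s-1\}$ give

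$$G\succeq0,\qquad a_1+g_1\ge0 .$$

If $\epsilon=(-1)^{m+1}$, then the choices $I=\{0,\dots,s-1\}$ and $I=\{0,\dots,s-2\}$ give

$$a_1\ge0,\qquad a_1+g_s\ge0 .$$

All these conditions are closed and homogeneous, so they hold for $\hat E$. For odd $m$, they and Step 1 give $\hat E\in C_\mu$.

For even $m$, outside the situation of Step 2, the equation in (6) holds for every $v$. If $\epsilon=1$, take $v$ to be an eigenvector for $\hat g_1$ of length $\sqrt{\hat g_1}$. If $\epsilon=-1$, take an eigenvector for $\hat g_s$ of length $\sqrt{\max(0,-\hat g_s)}$. Length zero is allowed. In both cases (6) holds.

*Step 4: the curves.* For odd $m$ and $\hat E\in C_\mu$, the matrix $\Delta_\mu+t\hat E$ is block diagonal and $t\hat E\in S_\mu$.

For even $m$, the points with $\hat a_2>0$ and strict inequalities in (6) are dense in $C_\mu$. Step 2 treats these points when $m=2$. When $m\ge4$, form the matrix for $m=2$ with coordinates $t(\hat a_1,\hat a_2,\sqrt{\hat a_2}\,v,\hat G)$, and multiply its first row and its first column by $w^{m/2-1}$.

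The result is $\Delta_\mu+tF$, where $F$ reduces to $\hat E$ modulo the degree bounds. By Step 2, its determinant has no zeros in $\operatorname{Re}w>0$ for small $t>0$. By (8), $\Psi_\mu(tF)$ is a curve in $S_\mu$ with velocity $\hat E$. This completes Case 3.

It remains to identify the functionals that are nonnegative on $C_\mu$. This is immediate except for real $\mu$ with $m$ even. There, write $a_1=\rho-\epsilon|v|^2$ and $G=P+\epsilon vv^T$, where $\rho\ge0$ and $P\succeq0$. Then

$$\eta_\mu(E)=y_1\rho+\operatorname{tr}WP+\begin{pmatrix}\sqrt{a_2}\\v\end{pmatrix}^T\begin{pmatrix}y_2&\theta f^T\\ \theta f&\epsilon(W-y_1I)\end{pmatrix}\begin{pmatrix}\sqrt{a_2}\\v\end{pmatrix}. \tag{12}$$

Since $\rho$, $P$, $a_2$ and $v$ vary independently, nonnegativity is equivalent to (7). Theorem 5 now follows from Lemma 3. $\square$

## 6 Proof of the Optimality Conditions

Put $L=L_{\tilde p}$. For $x=(p,t,\omega)\in\mathbb R^d\times\mathbb R\times\mathbb R^k$ near $\tilde x=(\tilde p,0,0)$, define

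$$\Theta(x)=\big(\sigma_{t+\mathrm i\omega_\mu}\Phi_\mu(L_p-L)\big)_{\mu\in\mathcal A},$$

with $\omega_\mu=0$ for real $\mu$. Imaginary shifts preserve $S$. So, by (10), $\Theta(x)\in S$ if and only if $\alpha(L_p)\le\alpha(L)+t$. If $\Theta(x)=0$, then $p\in\mathcal Q$ and $\alpha(L_p)=\alpha(L)+t$.

Nondegeneracy says that $\Theta$ is a submersion at $\tilde x$. Choose analytic local coordinates $(e,\xi)$ for $x$, with $e=\Theta(x)$.

**Part (a).** If $\tilde p$ is a local minimizer, then $t\ge0$ at all points near $\tilde x$ with $e\in S$. Hence, at $\tilde x$, we have $\partial t/\partial\xi=0$, and $\eta=\partial t/\partial e$ is nonnegative on $T$. The resulting identity $dt=\eta\circ d\Theta$ is equivalent to

$$\eta(\Pi Z_j)=0\ \ (1\le j\le d),\qquad\eta(\Delta')=1,\qquad\eta|_{\mathcal N}=0. \tag{13}$$

By Lemma 3, $-\eta\circ\Pi$ is a multiplier. Every multiplier satisfies (13), because $\mathcal N\subset T$. Nondegeneracy makes the solution of (13) unique.

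**Part (b).** Let $-\eta\circ\Pi$ be a strict multiplier. By (13), $\eta=\partial t/\partial e$ at $\tilde x$. Let $\mathcal E^0$ be the subspace of $\mathcal E$ on which $a_1$ is real at every nonreal $\mu$.

The strict dual conditions, with (12), show that $\eta$ is positive at every nonzero point of $T\cap\mathcal E^0$. By compactness there is $\delta>0$ such that $\eta(e)\ge2\delta|e|$ for all small $e\in S\cap\mathcal E^0$. Continuity of $\partial t/\partial e$ then gives

$$t(e,\xi)\ge t(0,\xi)+\delta|e|\qquad(e\in S\cap\mathcal E^0)$$

near $\tilde x$.

Given $p$ near $\tilde p$, put $t=\alpha(L_p)-\alpha(L)$ and choose $\omega$ so that $\Theta(p,t,\omega)\in\mathcal E^0$. This determines $\omega$ continuously, because $\sigma_\zeta$ adds $r\zeta$ to $a_1$ at a block of size $r$. Let $(e,\xi)$ be the coordinates of $(p,t,\omega)$, and let $p'$ be the parameter component of the point $(0,\xi)$.

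Then $e\in S\cap\mathcal E^0$, $p'\in\mathcal Q$ and $|p-p'|=O(|e|)$. Hence, for some $\delta'>0$,

$$\alpha(L_p)\ge\alpha(L_{p'})+\delta'|p-p'| . \tag{14}$$

Since $p'\to\tilde p$ as $p\to\tilde p$, part (b) follows.

**Part (c).** If $d=c$, then $d+1+k=\dim\mathcal E$, so there are no coordinates $\xi$. Thus $p'=\tilde p$, and (14) is sharpness.

Now perturb the coefficients of the family, keeping $L$ and $\Phi$ fixed. By the implicit function theorem, the local inverse of $\Theta$ depends analytically on these coefficients. The proof of (14) used only that $\partial t/\partial e$ is close to $\eta$. So (14) still holds, with $p'$ the parameter component of the perturbed point $\Theta^{-1}(0)$. This point has the same type and signs. $\square$

## 7 Proof That Only Admissible Structures Occur

Let $\mathcal Y(L)$ be the affine space of functionals on $\mathcal V$ that extend the derivative of $\alpha|_{\mathcal M}$ at $L$. Its dimension is $\operatorname{codim}\mathcal M$. By Lemmas 2 and 3,

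$$\hat\partial\alpha(L)\subset\mathcal Y(L)=\{-\eta\circ\Pi:\ \eta(\Delta')=1,\ \eta|_{\mathcal N}=0\}.$$

**Lemma 4** *The set $\hat\partial\alpha(L)$ has nonempty interior in $\mathcal Y(L)$ if and only if $L$ is admissible. The interior then consists of the strict subgradients.*

*Proof* Suppose $L$ is admissible. To obtain a strict subgradient, take $y_1=y_2=1$, $f=0$ and $W=2^\epsilon I$, and rescale so that $\eta(\Delta')=1$. Strict subgradients are clearly interior. Conversely, an interior point is a proper convex combination of a strict subgradient and another regular subgradient, so it is strict.

Suppose $L$ is not admissible. We exhibit a smooth curve through $0$ in some $S_\mu$, defined for both signs of $t$, whose velocity $E_0$ is not in $\mathcal N$. By Lemma 3, every regular subgradient then satisfies $\eta(E_0)=0$. This equation does not hold identically on $\mathcal Y(L)$, so the interior is empty. In each case we change only the indicated part of $\Delta_\mu$.

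*A nonreal $\mu$ is derogatory.* Replace $w^{m_1}$ by $(w+\mathrm it)^{m_1}$.

*A real $\mu$ has $m_1\ge m_2\ge2$.* Replace the first two blocks by

$$\begin{pmatrix}\epsilon_1w^{m_1}+\epsilon_2t^2w^{m_2-2}&tw^{m_2-1}\\tw^{m_2-1}&\epsilon_2w^{m_2}\end{pmatrix}.$$

The determinant is $\epsilon_1\epsilon_2w^{m_1+m_2}$ for all $t$.

*A real $\mu$ has two odd blocks with opposite signs.* By the preceding case we may assume that their sizes are $2j-1$ and $1$. Replace them by

$$\pm\begin{pmatrix}(w^{2j}-t^{2j})/(w-t)&t^j\\t^j&t-w\end{pmatrix}.$$

The determinant is $-w^{2j}$ for all $t$. $\square$

Put $N=\dim\mathcal V$, and let $\Gamma=\{(L,Y):Y\in\hat\partial\alpha(L)\}$. Let $\Gamma_0\subset\Gamma$ consist of the pairs for which $Y$ is not interior to $\hat\partial\alpha(L)$ in $\mathcal Y(L)$.

There are finitely many types, and each defines a semialgebraic manifold $\mathcal M$. Both $\Gamma$ and $\Gamma_0$ are semialgebraic. Over $\mathcal M$, the fibers of $\Gamma$ have dimension at most $\operatorname{codim}\mathcal M$, and those of $\Gamma_0$ have dimension strictly less than $\operatorname{codim}\mathcal M$. Therefore

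$$\dim\Gamma\le N,\qquad\dim\Gamma_0<N. \tag{15}$$

**Proof of Theorem 4(a).** Fix $Z_1,\dots,Z_d$, and apply Sard's theorem to the maps

$$\mathcal M\times\mathbb R^d\to\mathcal P,\qquad(L,p)\mapsto L-\sum p_jZ_j .$$

It shows that for almost every $L_0$ the family is nondegenerate at every point. By Fubini's theorem and Theorem 6(a), for almost all data every local minimizer has a multiplier.

Consider the set of tuples $(L,Y,p,Z_1,\dots,Z_d)$ with $(L,Y)\in\Gamma$ and $Y(Z_j)=0$ for all $j$. We have $Y\ne0$, because $\eta(\Delta')=1$ and $\Pi$ is onto. So this set has dimension at most

$$N+d+d(N-1)=N(d+1),$$

which is the dimension of the space of data. Map each tuple to the data $(L-\sum p_jZ_j,Z_1,\dots,Z_d)$.

Almost every fiber is finite. By (15), almost every fiber also contains no tuple with $(L,Y)\in\Gamma_0$. So there are finitely many local minimizers, and by Lemma 4 each is admissible with a strict multiplier. Nondegeneracy gives $c\le d$. $\square$

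For (2) the directions $Z_j$ are restricted. We need to know that a regular subgradient does not vanish on all of them.

**Lemma 5** *Let $L=z^2I+zD+K$. Assume that $K$ is invertible, that $D$ and $K$ have no common invariant subspace other than $0$ and $\mathbb R^n$, and that some eigenvalue of $L$ is inactive. Then no $Y\in\hat\partial\alpha(L)$ vanishes on $z\mathbb S^n$.*

*Proof* The formula $Y=-\eta\circ\Pi$ defines $Y$ on symmetric polynomials of every degree. Define $R_j\in\mathbb S^n$ by $Y(z^jA)=\operatorname{tr}R_jA$. Applying (9) with $Q=z^jB$, for arbitrary real $B$, gives

$$R_{j+2}+DR_{j+1}+KR_j=0\qquad(j\ge0). \tag{16}$$

Suppose $R_1=0$. Then $R_0\ne0$, so $R_2=-KR_0\ne0$. Symmetry of $R_2$ shows that $K$ commutes with $R_0$, and hence with $R_2$. Symmetry of $R_3=-DR_2$ shows that $D$ commutes with $R_2$. The eigenspaces of $R_2$ are therefore common invariant subspaces, and $R_2$ is a nonzero multiple of $I$.

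Let $g(z)=\sum g_jz^j$ be the real polynomial whose zeros are the active eigenvalues, with their algebraic multiplicities. Since $\Pi(gZ)=0$ for every $Z$, we have $\sum_jg_jR_{i+j}=0$ for all $i\ge0$.

Let $\nu$ be any eigenvalue, with eigenvector $x$, and put $\rho_j=x^T(R_{j+1}+(\nu I+D)R_j)$. Equation (16) and $x^TL(\nu)=0$ give $\rho_{j+1}=\nu\rho_j$. Hence

$$0=\sum_jg_j\rho_{j+1}=g(\nu)\rho_1=g(\nu)\,x^TR_2 .$$

So $g(\nu)=0$. Every eigenvalue is then active, a contradiction. $\square$

**Proof of Theorem 3(a).** First take $M=I$ and regard $(D_0,K,b_1,\dots,b_d)$ as the data. We may assume that $K$ is invertible.

The pairs $(D,K)$ with a common invariant subspace of dimension $r$, where $0<r<n$, form a set of codimension at least $r(n-r)\ge n-1$. Indeed, the subspace depends on $r(n-r)$ parameters and imposes $2r(n-r)$ equations.

If all $2n$ eigenvalues are active, then $\dim\mathcal E\ge2n$ and $k\le n$. By Lemma 2, these polynomials also form a set of codimension at least $n-1$. Since $d\le n-2$, almost every family avoids both sets. Lemma 5 then applies at each of its points.

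Now repeat the preceding proof with $Z_j=zb_jb_j^T$, using only those $(L,Y)\in\Gamma$ for which $R_1\ne0$. Each equation $Y(Z_j)=b_j^TR_1b_j=0$ confines $b_j$ to a set of dimension at most $n-1$. So the tuples $(L,Y,p,b_1,\dots,b_d)$ form a set of dimension at most

$$N+d+d(n-1)=N+dn,$$

which is again the dimension of the data. The tuples over $\Gamma_0$ form a set of smaller dimension. Thus almost every family is everywhere nondegenerate and has finitely many local minimizers, each admissible, with a strict multiplier and $c\le d$.

Suppose one of these minimizers has $m=1$ and $k=0$. Its active eigenvalue $\mu$ is nonzero because $K$ is invertible. The value $Y(zb_jb_j^T)$ is $-\mu$ times a positive definite quadratic form in the numbers $b_j^Tu_i(0)$. Hence $u_1(0)$ is orthogonal to every $b_j$, and so it is an eigenvector of $L_0$. For almost all data, $L_0$ has simple eigenvalues and no eigenvector orthogonal to $b_1$. This case is therefore excluded.

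All these conclusions are invariant under the congruences

$$(M,D_0,K,b_j)\mapsto(P^TMP,\ P^TD_0P,\ P^TKP,\ P^Tb_j).$$

They therefore hold for almost all $(M,D_0,K,b_1,\dots,b_d)$ with $M\succ0$. By Fubini's theorem they hold for some independent tuple $(b_j)$ and almost all $(M,D_0,K)$. Every other independent tuple has the form $(P^Tb_j)$, and congruence by $P$ preserves null sets. $\square$

In both proofs we showed that the family is everywhere nondegenerate and that every local minimizer is admissible with a strict multiplier. Together with Theorem 6(b), this proves Theorem 7.

## 8 Proof That the Listed Structures Occur

**Proof of Theorem 4(b).** Take a strict subgradient $-\eta\circ\Pi$ at $L_0$. Choose $Z_1,\dots,Z_c$ so that the $\Pi Z_j$ form a basis of a complement of $\mathcal N$ in $\ker\eta$. Since $\eta(\Delta')=1$, the family is nondegenerate at $0$, and Theorem 6(c) applies. $\square$

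For Theorem 3(b) we must make this choice using only dampers.

**Lemma 6** *Take an admissible type, and put $r_0=m+2\sum n_j$. For every $n\ge r_0+s$ there is $L=z^2I+zD+K$ of this type, with $D,K\succ0$ and $\alpha(L)<0$, having the following property. The first $m_i$ Taylor coefficients of the vectors $u_i(w)$, taken over all blocks of all active eigenvalues including the conjugate ones, are linearly independent.*

*Proof* Put $r=n-s$, and let $J$ be the nilpotent Jordan block of order $r$. The symmetric polynomial $Q_0(z)=(zI+J^T)(zI+J)$ has determinant $z^{2r}$, and $\ker Q_0(0)=\ker J$ is one-dimensional. So $Q_0$ has a single Jordan block.

For small $\delta>0$ put

$$g_\delta(z)=z^m\prod_{j=1}^k(z^2+j^2\delta^2)^{n_j}.$$

By Lemma 1 there are monic symmetric quadratics $Q_\delta\to Q_0$ with determinant $g_\delta(z)(z+\delta)^{2r-r_0}$ and with all eigenvalues nonderogatory. Then $Q_\delta(z)\oplus z(z+1)I_s$ has the required type.

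Let $X_\delta$ be the companion matrix of $Q_\delta$, acting on pairs (position, velocity). The subspace $\{(x,-Jx)\}$ is invariant under the single Jordan block $X_0$, so it equals $\ker X_0^r$.

For small $\delta$, the subspace $\ker g_\delta(X_\delta)$ contains no unit vector $(0,x)$. Otherwise a limit of such vectors would lie in $\ker X_0^{r_0}\subset\ker X_0^r$, which is impossible. Thus projection to the position component is injective on the active invariant subspace. This remains true after adding the scalar summands $z(z+1)$.

The first $m_i$ Taylor coefficients of $(u_i(w),(\mu+w)u_i(w))$ form Jordan chains of the companion matrix with independent eigenvectors. They are a basis of the active invariant subspace, so their position components are independent.

Finally, replace $z$ by $z+\gamma$. This shifts the eigenvalues by $-\gamma$ and leaves the $u_i(w)$ unchanged. For large $\gamma$ it makes $D$ and $K$ positive definite. $\square$

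**Proof of Theorem 3(b).** Take $L$ from Lemma 6, with $n\ge c+2$ as well. It is admissible because $M=I$. Let $-\eta\circ\Pi$ be a strict subgradient.

The Taylor coefficients in Lemma 6 are independent. So a real symmetric bilinear form can be given arbitrary symmetric values in $\mathbb F_\mu$ on those belonging to $\mu$, simultaneously for all $\mu\in\mathcal A$. Also $\mu\ne0$, so $\mu+w$ is invertible modulo every power of $w$. It follows that $A\mapsto\Pi(zA)$ maps $\mathbb S^n$ onto $\mathcal E$.

Define $R\in\mathbb S^n$ by $\operatorname{tr}RA=\eta(\Pi(zA))$. We claim that $R$ is indefinite. By hypothesis some $\mu\in\mathcal A$ is nonreal or has $m_1\ge2$. We can choose $b\in\mathbb R^n$ so that $b^Tu_1(w)$ is any prescribed polynomial $\beta(w)$ over $\mathbb F_\mu$ modulo $w^{m_1}$, while $b$ annihilates the Taylor coefficients belonging to all other blocks of $\mathcal A$. The only nonzero entry of $\Pi(zbb^T)$ is then

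$$(\mu+w)\beta(w)^2\mod w^{m_1}.$$

If $m_1\ge2$, take $\beta=1+\tau w^{m_1-1}/\mu$ with $\tau$ real. Then $b^TRb=2\tau y_1+\text{constant}$. If $m_1=1$, then $\mu$ is nonreal and $b^TRb=y_1\operatorname{Re}(\mu\beta^2)$ with $\beta\in\mathbb C$ arbitrary. Since $y_1>0$, both signs occur in either case.

For indefinite $R$, the matrices $bb^T$ with $b^TRb=0$ span the hyperplane $\operatorname{tr}RA=0$. To see this, write the form as $|x|^2-|y|^2$ in coordinates $(x,y,u)$. Suppose another quadratic form vanishes whenever $|x|=|y|$. Changing the signs of $x$, $y$ and $u$ separately shows that it has no cross terms, and setting $x=y=0$ shows that it has no term in $u$. Comparing unit vectors $x$ and $y$ then shows that it is a multiple of $|x|^2-|y|^2$.

Consequently the elements $\Pi(zbb^T)$ with $b^TRb=0$ span $\ker\eta$. Choose $b_1,\dots,b_c$ so that these elements form a basis of a complement of $\mathcal N$ in $\ker\eta$. Choose $\tilde p_j>0$ so small that $D_0=D-\sum\tilde p_jb_jb_j^T$ is positive definite.

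Theorem 6(c) applies at $\tilde p$. By congruence with $M^{-1/2}$, its conclusion holds on a neighborhood of $(I,D_0,K,b_1,\dots,b_c)$ in the space of all data. Since $c\le n$, this neighborhood contains data with independent $b_j$. Fixing these $b_j$ completes the proof. $\square$

## 9 Concluding Remarks

A derogatory, defective eigenvalue at an optimizer need not come from special data. In damping problems it can persist under all perturbations of the model. For the generic problems considered here, such an eigenvalue is real and has exactly one Jordan block of size greater than one. Optimality is then verified by solving the linear equations (13), checking the matrix inequalities of Section 3, and examining a smooth function on a manifold of dimension $d-c$. Admissibility and the bound $c\le d$ also hold under the constraint $p\ge0$, since a constrained local minimizer is an unconstrained one for the dampers with $p_j>0$.

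The results have limits. Theorem 3(a) treats the internal damping as generic, so it does not cover the special choices $D_0=0$ or $D_0$ proportional to $M$ or $K$. The bound $d\le n-2$ is used only to ensure the hypotheses of Lemma 5. It excludes the problem with a completely free damping matrix, studied by Freitas and Lancaster [9], where all eigenvalues become active. Finally, we have computed subderivatives and regular subgradients only at admissible polynomials, and we have not computed the limiting subgradients. Theorem 7 shows that this is enough to characterize the local minimizers of the generic problems.
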